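# Exact Asymptotics of Projection and Contraction Methods for Monotone Projection Equations without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a monotone projection equation in $R^n$ has no solution, the projection and contraction iterates $x^k$ are unbounded. We determine how they diverge. For a continuous monotone mapping, they have a limit direction if and only if the Tikhonov path has one, and their norm then obeys an explicit scalar law in the accumulated stepsize $T_k$. This is always the case for data definable in an o-minimal structure. For semialgebraic data, $x^k/T_k^\alpha$ tends to a nonzero vector; both this vector and the rational exponent $\alpha\in(0,1]$ depend only on the problem. If the mapping is also Lipschitz continuous, then for one of the two standard search directions the root mean square residual over iterations $k,\dots,2k-1$ has exact order $k^{\alpha-1}$. The last iterate has this residual order for the extragradient method under the same assumptions, and for every semialgebraic averaged map without fixed points. As an application, Douglas–Rachford objective values converge for semialgebraic convex programs with finite value and no duality gap, whether or not solutions exist.

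**Key Words.** Projection equations, variational inequalities, infeasibility, cosmic convergence, semialgebraic mappings, convergence rates.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed and convex, and let $F:X\to R^n$ be continuous and monotone. With $\Pi_X$ the Euclidean projection, put $E(x,\beta)=x-\Pi_X[x-\beta F(x)]$. We study iterative methods for the projection equation
$$E(x,1)=0. \tag{1}$$
Its solutions are the zeros of the maximal monotone operator $A=F+N_X$, where $N_X$ is the normal cone map.

Sun (Ref. 1) analyzed a class of projection and contraction (PC) methods for (1), related to those of Refs. 2–4. He proved that the iterates are bounded if and only if (1) is solvable. This leaves open what the methods compute when there is no solution: where the iterates go, how fast they go there, and how small their residuals are.

Let $v$ be the element of least norm in the closure of the range of $A$. An unsolvable problem is called *strongly unsolvable* if $v\ne0$ and *weakly unsolvable* if $v=0$. The second case arises from weakly infeasible conic programs, unattained optimal values and duality gaps.

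For iterations of an averaged map, Pazy (Ref. 5) and Baillon, Bruck, and Reich (Ref. 6) identified the limits of $x^k/k$ and $x^{k+1}-x^k$. These results underlie infeasibility detection by splitting methods (Refs. 7–10). In the weakly unsolvable case both limits are zero. Bauschke, Douglas, and Moursi (Ref. 11) conjectured that $x^k/\|x^k\|$ nevertheless converges for nonexpansive maps without fixed points, and Ryu (Ref. 12) gave a counterexample.

More is known when there is a potential. Ji, Dudík, Schapire, and Telgarsky (Ref. 13) compared the direction of gradient descent with that of the regularization path. Limit directions of unbounded gradient trajectories were established by Grandjean (Ref. 14) for semialgebraic potentials and by Do, Jentzen, and Kuckuck (Ref. 15) for definable ones. For operators without a potential, the rates in Refs. 16 and 17 assume that a solution exists. We know of no earlier growth law or sharp residual rate for general weakly unsolvable semialgebraic problems.

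Our results are expressed through the Tikhonov path
$$z(\lambda)=(I+\lambda A)^{-1}(0),\qquad \lambda>0. \tag{2}$$
Suppose that (1) has no solution, and let $T_k$ be the sum of the first $k$ stepsizes. Theorem 4.1 needs only continuity and monotonicity. It shows that a PC sequence has a limit direction exactly when $z(\lambda)$ has one, and it then determines $\|x^k\|$ up to a factor $1+o(1)$. It also proves the conjecture of Ref. 11 for averaged maps of $R^n$ that are definable in an o-minimal structure. For semialgebraic data we have $z(\lambda)=\lambda^\alpha(\bar z+o(1))$ with $\bar z\neq0$, and the law reads
$$x^k=(T_k/\alpha)^\alpha\,(\bar z+o(1)). \tag{3}$$

Formal differentiation of (3) suggests a residual of order $k^{\alpha-1}$. This step is false in general, because the iterates may rotate about their mean path much faster than they advance along it (Example 7.2). Our main result, Theorem 6.1, shows that semialgebraic monotone operators do not allow this. For semialgebraic data, Lipschitz continuous $F$, and the direction (9b) below, it gives
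$$\Big[\frac1k\sum_{j=k}^{2k-1}\|E(x^j,1)\|^2\Big]^{1/2}\asymp k^{\alpha-1}. \tag{4}$$
Here $\asymp$ means that the ratio lies between two positive constants for all large values of the variable. The right side of (4) is also the order of the infimum of $\operatorname{dist}(0,A(y))$ over the whole ball $\|y\|\le\|x^k\|$.

Section 2 collects preliminaries, and Section 3 puts the algorithms in a common form. Section 4 determines the direction and speed of divergence. Section 5 proves an inequality that restricts slow rotations, from which Section 6 derives the residual rate. Section 7 contains applications and examples, and Section 8 a discussion.

## 2. Basic Preliminaries

In Sections 2–6, $A$ is a maximal monotone operator on $R^n$ without zeros. The closure of its range is convex and the path (2) is continuous; see Ref. 18 for these and other standard facts. The letters $c,C$ denote positive constants that may change from line to line.

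**Lemma 2.1.** The function $\|z(\lambda)\|$ is positive, nondecreasing and unbounded, and $\|z(\lambda)\|/\lambda$ is nonincreasing. Moreover, $z(\lambda)/\lambda\to-v$ as $\lambda\to\infty$.

**Proof.** Write $z=z(\lambda)$. Since $-z/\lambda\in A(z)$, we have $z\ne0$ and
$$\langle u,z-y\rangle\le-\langle z,z-y\rangle/\lambda,\qquad\text{for all } u\in A(y). \tag{5}$$
Taking $y=z'=z(\lambda')$ and $u=-z'/\lambda'$ gives
$$(\|z\|-\|z'\|)(\|z\|/\lambda-\|z'\|/\lambda')\le0.$$
This implies both monotonicity statements. If the path were bounded as $\lambda\to\infty$, a cluster point would be a zero of $A$. Dividing (5) by $\|z\|$ now shows that $\lim\|z\|/\lambda\le\|u\|$ for every $u$ in the range of $A$. Since $-z/\lambda$ lies in that range, it tends to $v$. □

Put $\rho_0=\|z(1)\|$. For $\rho>\rho_0$, let $\lambda_\rho$ be the least $\lambda$ with $\|z(\lambda)\|=\rho$, and set
$$z_\rho=z(\lambda_\rho),\qquad d_\rho=z_\rho/\rho,\qquad \epsilon(\rho)=\rho/\lambda_\rho .$$
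Then $-\epsilon(\rho)d_\rho\in A(z_\rho)$, and $\epsilon$ is nonincreasing with values in $(0,\rho_0]$. Define
$$\Psi(\rho)=\int_{\rho_0}^{\rho}\frac{ds}{\epsilon(s)},\qquad r=\Psi^{-1}. \tag{6}$$
Thus $r$ is a Lipschitz function on $[0,\infty)$ with $r'=\epsilon(r)$ almost everywhere.

Let $m(\rho)=\inf\{\|u\| : u\in A(y),\ \|y\|\le\rho\}$ be the best residual in the ball of radius $\rho$. Using $z_\rho$ for the upper bound, and (5) with $z=z_{2\rho}$ for the lower bound, we get
$$\epsilon(2\rho)/3\le m(\rho)\le\epsilon(\rho). \tag{7}$$

A map or operator is called semialgebraic, or definable, if its graph is. We use the following facts (Ref. 19).

- Sets described by first-order formulas in semialgebraic data are semialgebraic.
- Semialgebraic families of nonempty sets have semialgebraic selections.
- A function of one variable that is definable in an o-minimal structure on the real field is eventually monotone. If it is semialgebraic and not eventually zero, it is asymptotic to a nonzero multiple of a rational power.

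We also need the preparation theorem of Lion and Rolin.

**Lemma 2.2.** See Ref. 20. Let $f(\pi,\omega)$ be a semialgebraic function on $R^m\times R$. There is a finite partition of $R^m\times R$ into cells, whose nonempty fibers over $\pi$ are points or open intervals, such that on each cell with interval fibers
$$f(\pi,\omega)=a(\pi)\,s^q\,V\big(b_0(\pi),\,b_1(\pi)s^{1/l},\,b_2(\pi)s^{-1/l}\big),\qquad s=|\omega-\theta(\pi)|>0 .$$
Here $q$ is rational, $l$ is a positive integer, and $b_0$ is vector-valued. The arguments of $V$ stay in a compact set, near which $V$ is analytic and nonzero.

For integers $j\ge0$, put $J_j=[2^{-j-1},2^{-j}]$ and $J_j^+=[2^{-j-1},2^{-j+1}]$.

**Lemma 2.3.** For $f$ as above, there is $C$ with the following property. For each $\pi$ there is a set $Z$ of at most $C$ indices such that, for $j\notin Z$, the function $f(\pi,\cdot)$ is $C^1$ on $J_j^+$ and satisfies $\omega|\partial_\omega f|\le C|f|$ there. If $|f|\le1$ everywhere, then also
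$$\sum_{j\notin Z}\max_{J_j^+}\,(\omega|\partial_\omega f|)^{1/2}\le C .$$

**Proof.** Put $j$ in $Z$ if $J_j^+$ contains an endpoint of a fiber, or meets $[|\theta|/2,2|\theta|]$ for one of the cells. The number of such $j$ is bounded independently of $\pi$. Every other $J_j^+$ lies in one fiber, on which
$$|\partial_\omega f|\le C\,\frac{|f|}{s}\big(|q|+|b_1|s^{1/l}+|b_2|s^{-1/l}\big).$$
The last factor is bounded. Either $\omega<|\theta|/2$ on $J_j^+$, and then $\omega/s\le2\omega/|\theta|\le1$; or $\omega>2|\theta|$ on $J_j^+$, and then $\omega/2\le s\le2\omega$. This proves the first claim.

If $|f|\le1$, then $\omega|\partial_\omega f|$ is bounded in the two cases by
$$C\omega/|\theta|\qquad\text{and}\qquad C\big(|qa|\,\omega^q+|b_1|\omega^{1/l}+|b_2|\omega^{-1/l}\big),$$
respectively. Each nonzero term is a monomial in $\omega$ with a fixed nonzero exponent, and it is at most $C$ on the intervals concerned. The square roots therefore sum as finitely many bounded geometric series. □

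## 3. Algorithms and a Basic Inequality

We recall the method of Ref. 1 in an equivalent form.

**Projection and Contraction Method.** Choose $x^0\in X$, constants $\eta,\mu\in(0,1)$, and $0<\Delta_1\le\Delta_2<2$. At $x=x^k$, proceed as follows.

Step 1. Consider the test
$$\langle F(x)-F(x-E(x,\beta)),E(x,\beta)\rangle\le(1-\eta)\|E(x,\beta)\|^2/\beta . \tag{8}$$
If $\beta=1$ passes, let $\beta_k=1$. Otherwise, let $s<1$ be the ratio of the right side to the left side at $\beta=1$, and let $\beta_k$ be the first of $s,s\mu,s\mu^2,\dots$ that passes.

Step 2. Put $y^k=x^k-E(x^k,\beta_k)$. Use throughout one of the directions
$$g^k=F(y^k), \tag{9a}$$
$$g^k=F(y^k)-F(x^k)+(x^k-y^k)/\beta_k . \tag{9b}$$

Step 3. Choose $\gamma_k\in[\Delta_1,\Delta_2]$ and set
$$t_k=\gamma_k\langle x^k-y^k,g^k\rangle/\|g^k\|^2,\qquad x^{k+1}=\Pi_X[x^k-t_kg^k]. \tag{10}$$

We treat two other iterations along with it. When $F$ has Lipschitz constant $L$ on $X$, the extragradient (EG) method of Ref. 2 fixes $\beta\in(0,1/L)$ and sets
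$$y^k=\Pi_X[x^k-\beta F(x^k)],\qquad x^{k+1}=\Pi_X[x^k-\beta F(y^k)].$$
An *averaged iteration* is $x^{k+1}=S(x^k)$, where $S=(1-\theta)I+\theta S_0$, $\theta\in(0,1)$, and $S_0:R^n\to R^n$ is nonexpansive. In this case $A$ denotes the maximal monotone operator with resolvent $(I+S_0)/2$. Its zeros are the fixed points of $S$.

For triples $p=(y,u,a)$ and $p'=(y',u',a')$ in $R^n\times R^n\times R$, define $e(p)=a-\langle y,u\rangle$ and
$$P(p,p')=a+a'-\langle y,u'\rangle-\langle y',u\rangle=e(p)+e(p')+\langle y-y',u-u'\rangle. \tag{11}$$
A set $M$ of triples is a *lift* of $A$ if $P\ge0$ on $M\times M$ and $(y,u,\langle y,u\rangle)\in M$ whenever $u\in A(y)$. Lifts are a way of writing the enlargements of Ref. 21. The next definition is a variant of the relative error condition of Ref. 22.

**Definition 3.1.** A sequence $\{x^k\}$ is *admissible* if there are a lift $M$, triples $(y^k,u^k,a_k)\in M$, a constant $c_0>0$, and stepsizes $0<t_k\le1/c_0$ such that
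$$x^{k+1}=x^k-t_ku^k,\qquad q_k:=\langle u^k,(x^k+x^{k+1})/2\rangle-a_k\ge c_0\|x^k-y^k\|^2. \tag{12}$$
It is *uniform* if, in addition, $t_k\ge c_0$ and $q_k\ge c_0\|u^k\|^2$. We write $T_k=t_0+\dots+t_{k-1}$.

Since $e(p)=P(p,p)/2\ge0$ on $M$, we have $q_k\le\langle u^k,x^k-y^k\rangle$. Hence
$$\|x^k-y^k\|\le\|u^k\|/c_0. \tag{13}$$

**Lemma 3.1.**

(i) Every PC sequence is admissible.

(ii) If $F$ is Lipschitz continuous on $X$ and (9b) is used, the PC sequence is uniform and $\|u^k\|\asymp\|E(x^k,1)\|$.

(iii) EG sequences are uniform with $t_k=\beta$. Averaged iterations are uniform with $t_k=2\theta$.

In each case, the lift can be taken semialgebraic if the data $(X,F)$ or $S$ are semialgebraic.

**Proof.** For $A=F+N_X$, use
$$M=\{(y,\ F(y)+\nu,\ \langle F(y),y\rangle+s) : y\in X,\ \ s\ge\langle\nu,x\rangle\text{ for all }x\in X\}.$$
This is a lift because $F$ is monotone. We drop the index $k$ and write $x^+=x^{k+1}$.

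(i) For both directions, $g-F(y)\in N_X(y)$. Also $x^+=x-tu$, where $u=g+\nu$ and $\nu\in N_X(x^+)$. With $a=\langle g,y\rangle+\langle\nu,x^+\rangle$, we have $(y,u,a)\in M$ and
$$q=\langle g,x-y\rangle+(t/2)(\|\nu\|^2-\|g\|^2)\ge(1-\gamma/2)\langle g,x-y\rangle .$$
By (8) and the projection inequality $\beta\langle F(x),x-y\rangle\ge\|x-y\|^2$, both directions satisfy
$$\langle g,x-y\rangle\ge\eta\|x-y\|^2/\beta.$$
Since $\beta\le1$, this gives (12) and $t\le2/\eta$.

(ii) Step 1 gives $\beta\ge\min\{1,\mu(1-\eta)/L\}$. Moreover,
$$\|u\|\le\|g\|\le(L+1/\beta)\|x-y\|.$$
Hence $t\ge c$ and $q\ge c\|u\|^2$. The last claim follows from (13) and the standard inequalities $\|E(x,\beta)\|\le\|E(x,1)\|\le\|E(x,\beta)\|/\beta$.

(iii) For EG, define $u$ and $a$ as in (i), with $g=F(y)$ and $t=\beta$. Using $\beta\langle F(x),x^+-y\rangle\ge\langle x-y,x^+-y\rangle$, we obtain
$$\beta q=\tfrac12\|x-x^+\|^2+\beta\langle F(y),x^+-y\rangle\ge\tfrac12(1-\beta L)\big(\|x-y\|^2+\|x^+-y\|^2\big),$$
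which suffices. For an averaged iteration, let $M$ consist of the graph triples, and take $y=(x+S_0x)/2$ and $u=x-y$. Then $q=(1-\theta)\|u\|^2$. □

**Lemma 3.2.** If $\{x^k\}$ is admissible and $w\in A(z)$, then
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2t_k\langle w,x^k-z\rangle+t_k\|w\|^2/(2c_0). \tag{14}$$

**Proof.** The difference of the two squared distances equals $-2t_k(q_k+a_k-\langle u^k,z\rangle)$. Since $P\geq0$,
$$a_k-\langle u^k,z\rangle\ge\langle w,y^k-z\rangle\ge\langle w,x^k-z\rangle-\|w\|\,\|x^k-y^k\|.$$
Now use (12) and Young's inequality. □

Taking $z=z_\rho$ and putting $b=\rho_0/(4c_0)$, we obtain
$$\|x^{k+1}-z_\rho\|^2\le\|x^k-z_\rho\|^2+2t_k\,\epsilon(\rho)\,(\|x^k\|+b-\rho). \tag{15}$$
A uniform sequence is therefore unbounded: otherwise, for large $\rho$, the last term in (15) would stay below a negative constant. Every PC sequence is unbounded by Theorem 5.1 of Ref. 1. That theorem states that, for continuous pseudomonotone $F$, a PC sequence is bounded if and only if (1) is solvable.

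## 4. Direction and Speed of Divergence

For $A=F+N_X$, the point $z_\rho$ solves the problem truncated to the ball of radius $\rho$. Such truncations appear in the existence proof of Ref. 1. The idea of comparing their directions with those of the iterates appears, for gradient descent, in Ref. 13.

**Theorem 4.1.** Let $A$ be maximal monotone without zeros, let $\{x^k\}$ be an unbounded admissible sequence, and let $d$ be a unit vector. Then $x^k/\|x^k\|\to d$ if and only if $z(\lambda)/\|z(\lambda)\|\to d$. In that case $T_k\to\infty$ and
$$x^k=r(T_k)\,(d+o(1)), \tag{16}$$
with $r$ given by (6). In particular, if one PC sequence has a limit direction, then all PC sequences have that same limit direction.

**Proof.** By (14) with a fixed pair $(z,w)$, we have $\|x^{k+1}\|\le\|x^k\|+C$. Let $k(\rho)$ be the first index with $\|x^k\|>\rho-b$, and put $\xi_\rho=x^{k(\rho)}/\rho$. Then $k(\rho)\to\infty$ and $\|\xi_\rho\|\to1$ as $\rho\to\infty$. For $s>1$, (15) gives
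$$\|x^k-z_{s\rho}\|\le\|x^{k(\rho)}-z_{s\rho}\|,\qquad k(\rho)\le k\le k(s\rho). \tag{17}$$
Take $k=k(s\rho)$, square, and divide by $\rho^2$. This yields
$$s^2\|\xi_{s\rho}-d_{s\rho}\|^2\le(s-1)^2+s\|\xi_\rho-d_{s\rho}\|^2+o(1).$$

Suppose that either $\xi_\rho$ or $d_\rho$ tends to $d$. Then the two norms in this inequality have the same upper limit $\Theta=\limsup\|\xi_\rho-d_\rho\|$, so $\Theta^2\le(s-1)/s$. Letting $s\downarrow1$ gives $\Theta=0$, so both $\xi_\rho$ and $d_\rho$ tend to $d$. By (5), two points of the Tikhonov path with equal norms coincide. Hence $d_\rho\to d$ is equivalent to $z(\lambda)/\|z(\lambda)\|\to d$. It remains to derive (16) from the convergence of $\xi_\rho$ and $d_\rho$.

Fix a positive $\sigma\ne1$ and put $D(\rho)=T_{k(s\rho)}-T_{k(\rho)}$. Sum (15), with radius $\sigma\rho$, over $k(\rho)\le k<k(s\rho)$. For these indices $\|x^k\|+b\le s\rho$. Dividing by $\rho^2$, we get
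$$(s-1)(s+1-2\sigma)+o(1)\le2(s-\sigma)\,D(\rho)\,\epsilon(\sigma\rho)/\rho .$$
The quotient $(s+1-2\sigma)/[2(s-\sigma)]$ tends to $1$ as $s\downarrow1$. So, for $s$ close enough to $1$ and all large $\rho$,
$$D(\rho)\le\sigma(s-1)\rho/\epsilon(\sigma\rho)\le\Psi(\sigma s\rho)-\Psi(\sigma\rho),\qquad\text{if }\sigma>1,$$
$$D(\rho)\ge\sigma(s-1)\rho/\epsilon(\sigma\rho)\ge\Psi(\sigma\rho)-\Psi(\sigma\rho/s),\qquad\text{if }\sigma<1.$$
Summing over the radii $\rho/s,\rho/s^2,\dots$ down to a fixed level gives $T_{k(\rho)}\le\Psi(\sigma\rho)+C$ in the first case and $T_{k(\rho)}\ge\Psi(\sigma\rho/s)-C$ in the second. The function $r$ is Lipschitz, and $\sigma$ and $s$ may be arbitrarily close to $1$. Therefore
$$r(T_{k(\rho)})/\rho\to1 .$$

Finally, fix $s>1$. Every large $k$ satisfies $k(\rho)\le k\le k(s\rho)$ for some large $\rho$. By (17), $\|x^k-\rho d\|\le[2(s-1)+o(1)]\rho$. Also $1-o(1)\le r(T_k)/\rho\le s+o(1)$. Letting $s\downarrow1$ proves (16). □

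**Theorem 4.2.** Let $A$ and $\{x^k\}$ be as in Theorem 4.1.

(i) If $v\ne0$, then $x^k/T_k\to-v$.

(ii) If $A$ is definable in an o-minimal structure, then (16) holds for some unit vector $d$.

(iii) If $A$ is semialgebraic, then $z(\lambda)=\lambda^\alpha(\bar z+o(1))$ with $\bar z\ne0$ and a rational $\alpha\in(0,1]$, and (3) holds. Moreover, $m(\rho)\asymp\rho^{1-1/\alpha}$, and $\alpha=1$ if and only if $v\ne0$.

**Proof.** In case (i), Lemma 2.1 gives $d_\rho\to-v/\|v\|$ and $\epsilon(\rho)\to\|v\|$, so $r(T)\sim\|v\|T$. In case (ii), the curve $z(\lambda)/\|z(\lambda)\|$ is bounded and definable, so it converges.

In case (iii), the path is semialgebraic and has a leading term $\lambda^\alpha\bar z$. Lemma 2.1 gives the assertions on $\alpha$. Then
$$\lambda_\rho\sim(\rho/\|\bar z\|)^{1/\alpha},\qquad\Psi(\rho)\sim\alpha(\rho/\|\bar z\|)^{1/\alpha},\qquad r(T)\sim\|\bar z\|(T/\alpha)^\alpha .$$
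Apply (16) and (7). □

**Remark 4.1.** By (5), the limit direction satisfies $\langle u,d\rangle\le0$ on the range of $A$. The inequality is strict at $u=-z(\lambda)/\lambda$ for large $\lambda$. So $d$ properly separates the origin from the range of $A$, even when $v=0$. For problem (1), $d$ is a recession direction of $X$ with $\langle F(x),d\rangle\le0$ for all $x\in X$.

## 5. An Inequality for Slow Rotations

Let $M$ be a semialgebraic lift and let $K$ be its convex hull. By Carathéodory's theorem, $K$ is semialgebraic. Since $P$ is affine in each argument, $P\ge0$ on $K\times K$, and in particular $e\ge0$ on $K$.

Call $(\xi,\zeta)\in R^n\times R^n$ a *variation at* $p\in K$ if both triples $p\pm(\xi,\zeta,a)$ lie in $K$ for some real $a$. If $(\xi,\zeta)$ and $(\xi',\zeta')$ are variations at $p$ and $p'$, then
$$|\langle\xi,\zeta'\rangle+\langle\zeta,\xi'\rangle|\le P(p,p'). \tag{18}$$
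Indeed, evaluate $P$ at the perturbed triples with signs $(\sigma,\sigma')$ and with signs $(-\sigma,-\sigma')$. The mean of these two nonnegative numbers is $P(p,p')-\sigma\sigma'(\langle\xi,\zeta'\rangle+\langle\zeta,\xi'\rangle)$.

A *configuration* consists of a triple $p=(y,u,a)\in K$ and two variations $(\xi_1,\zeta_1)$, $(\xi_2,\zeta_2)$ at $p$, with $\xi_2\neq0$ and $\zeta_2\ne0$. Its *frequency* is $\omega=\|\zeta_2\|/\|\xi_2\|$. We write
$$e=e(p),\qquad \hat\xi=\xi_2/\|\xi_2\|,\qquad \hat\zeta=\zeta_2/\|\zeta_2\|.$$
For a fixed $\delta\in(0,1)$, put
$$\Gamma=|\langle\zeta_1,\xi_2\rangle|-\delta\big(\|\zeta_1\|\|\xi_2\|+\|\xi_1\|\|\zeta_2\|\big).$$
For a planar rotation with angular velocity $\omega$ and $\delta<1/2$, two perpendicular radii give a configuration with $e=0$ and $\Gamma>0$. The next lemma says that the frequency of such a configuration cannot vary at no cost.

**Lemma 5.1.** Suppose that a configuration of frequency $\omega$ is given for each $\omega\in J_j^+$. Suppose that $e,u,y,\|\xi_2\|,\hat\xi,\hat\zeta$ are $C^1$ in $\omega$ and satisfy
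$$\omega|e'|\le C_1e,\qquad \omega\|u'\|\le C_1\|u\|,\qquad \omega\big|\|\xi_2\|'\big|\le C_1\|\xi_2\|,$$
$$\omega\|y'\|\le\ell,\qquad \omega\|\hat\xi'\|+\omega\|\hat\zeta'\|\le\delta/2 .$$
Then, for $\omega\in J_j$ and $0<h\le1$,
$$\Gamma\le C\,(e/h+h\ell\|u\|),$$
where $C$ depends only on $C_1$.

**Proof.** Mark values at the frequency $(1+h)\omega$ by a star. Integrating the hypotheses gives
$$e_*\le Ce,\qquad\|u_*-u\|\le Ch\|u\|,\qquad\|y_*-y\|\le h\ell,\qquad\|\xi_{2*}\|\ge\|\xi_2\|/C.$$
By (11), $P(p,p_*)\le C(e+h^2\ell\|u\|)$. Apply (18) to $(\xi_1,\zeta_1)$, paired first with $(\xi_2,\zeta_2)$ and then with $(\xi_{2*},\zeta_{2*})$:
$$|\omega\langle\xi_1,\hat\zeta\rangle+\langle\zeta_1,\hat\xi\rangle|\le2e/\|\xi_2\|,$$
$$|(1+h)\omega\langle\xi_1,\hat\zeta_*\rangle+\langle\zeta_1,\hat\xi_*\rangle|\le C(e+h^2\ell\|u\|)/\|\xi_2\|.$$
Removing the stars changes the second expression by at most $h\delta(\omega\|\xi_1\|+\|\zeta_1\|)$. Subtracting $1+h$ times the first expression then leaves
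$$h|\langle\zeta_1,\hat\xi\rangle|\le h\delta(\omega\|\xi_1\|+\|\zeta_1\|)+C(e+h^2\ell\|u\|)/\|\xi_2\|.$$
Multiply by $\|\xi_2\|/h$. □

**Theorem 5.1.** There are $\omega_0\in(0,1)$ and $C$, depending only on $K$ and $\delta$, with the following property. For all $N\ge1$ and $R>0$, there are numbers $\psi_j\ge0$ with $\sum_j\psi_j\le C$ such that
$$\Gamma\le\psi_j\Big(N\omega\,e+\frac{R\|u\|}{N\omega}\Big) \tag{19}$$
for every configuration with $\|y\|\le R$ and frequency $\omega\in J_j\cap[1/N,\omega_0]$.

**Proof.** We first find $\omega_0$ and $C$ such that all configurations with $\omega\le\omega_0$ satisfy
$$\Gamma\le C\,(e/h+h\|y\|\|u\|),\qquad\text{for all }h\in(0,1]. \tag{20}$$
Let $C(\omega)\in[0,\infty]$ be the infimum of the nonnegative constants that work at frequency $\omega$, and put $f(\omega)=\min\{C(\omega),1/\omega\}$. If the claim fails, the semialgebraic function $f$ tends to infinity as $\omega\downarrow0$. For small $\omega$, select semialgebraically a configuration and an $h$ that violate (20) with the constant $f(\omega)/2$.

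Apply Lemma 2.3, without parameters, to the coordinates of $e,u,y,\|\xi_2\|,\hat\xi,\hat\zeta$, extended by zero. The two unit vectors are bounded, so the maximum of $\omega\|\hat\xi'\|+\omega\|\hat\zeta'\|$ over $J_j^+$ tends to zero. Thus Lemma 5.1 applies for all large $j$, with a fixed $C_1$. Since $\omega\|y'\|\le C\|y\|$ on $J_j^+$, we may take $\ell\le C\min_{J_j}\|y\|$. So the selected configurations satisfy (20) with a fixed constant. This contradiction proves (20).

Next, for $1/N\le\omega\le\omega_0$, let $\psi(N,R,\omega)$ be the least nonnegative factor with which (19) holds for all configurations of frequency $\omega$ with $\|y\|\le R$. Put $\psi=0$ elsewhere. This function is semialgebraic, and $\psi\le C$ by (20) with $h=1/(N\omega)$. Define $\psi_j=\sup_{\omega\in J_j}\psi(N,R,\omega)$.

Where $\psi>0$, select semialgebraically a configuration that violates (19) with the factor $\psi/2$. Apply Lemma 2.3, with parameter $\pi=(N,R)$, to the indicator function of $\{\psi>0\}$ and to the coordinates of $e,u,\|\xi_2\|,y/R,\hat\xi,\hat\zeta$, extended by zero. Outside a set of indices of bounded size, the indicator is constant on $J_j^+$, and the numbers
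$$v_j=\max_{J_j^+}\ \omega\big(\|y'\|/R+\|\hat\xi'\|+\|\hat\zeta'\|\big)$$
satisfy $\sum_j\sqrt{v_j}\le C$. Discard also the boundedly many indices with $v_j>\delta/2$. Since $\psi\le C$, the discarded indices contribute a bounded amount to $\sum_j\psi_j$.

Let $j$ be a remaining index with $\psi_j>0$, and let $\omega\in J_j$. Put $\kappa=\sqrt{v_j}+1/(N\omega)$. Lemma 5.1, with $\ell=v_jR$ and $h=1/(N\omega\kappa)\le1$, shows that the selected configuration satisfies (19) with the factor $C\kappa$. Hence
$$\psi_j\le C(\sqrt{v_j}+2^j/N).$$
Only indices with $2^j\le N$ occur, so these bounds have a bounded sum. □

## 6. Exact Order of the Residual

Throughout this section, $\{x^k\}$ is uniform with a semialgebraic lift. Let $x(t)$ be the piecewise linear curve with $x(T_k)=x^k$. On $[T_k,T_{k+1})$, put
$$p(t)=(y(t),u(t),a(t))=(y^k,u^k,a_k),\qquad q(t)=q_k.$$
Then $x'=-u$ and $q\ge c_0\|u\|^2$. By (13), $\|x-y\|\le C\|u\|$. Also
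$$\langle u,x\rangle-a=q+Q',\qquad Q(t)=\tfrac12\|u^k\|^2(t-T_k)(T_{k+1}-t), \tag{21}$$
where $Q$ is continuous and $0\le Q\le C\|u\|^2$.

We apply Theorem 5.1 to local averages of $p(t)$. The scales are combined by a square function, a standard tool of harmonic analysis, and boundary terms are removed by the hole-filling method of Widman (Ref. 23).

**Lemma 6.1.** There are constants $C$ and $N_0$ with the following property. Let $I$ be a compact interval, let $N\ge N_0$, and suppose that $I'=I+[-3N,3N]\subset[0,\infty)$. If $\|x\|\le R$ and $\|y\|\le R$ on $I'$, then
$$\int_{I'}\|u\|^2\le C\Big(\int_{I'\setminus I}\|u\|^2+\frac{R^2|I'|}{N^2}\Big). \tag{22}$$

**Proof.** Denote the integrals on the left and right by $\mathcal E$ and $\mathcal H$. We may assume that $\mathcal E>0$ and $\mathcal H\le\mathcal E/2$.

Let $U$ equal $u$ on $I'$ and zero elsewhere. Let $\mathfrak m$ be the measure with density $\|\hat U(\nu)\|^2/(2\pi)$, where $\hat U$ is the Fourier transform. Its total mass is $\mathcal E$. The function
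$$G(\tau)=\int(1+\tau^2\nu^2)^{-1}\,d\mathfrak m(\nu)$$
decreases continuously from $\mathcal E$ to $0$. For a kernel $f$, write $f_\tau(t)=\tau^{-1}f(t/\tau)$. Let $w$ be the uniform probability density on $[-1,1]$. Then $\|w_\tau*U\|_{L^2}^2\le2G(\tau)$. Put $I''=I+[-N,N]$.

*Step 1. The averaged triples.* Let $1\le\tau\le N$. The average $w_\tau*p$ takes values in $K$. Put
$$e_\tau=e(w_\tau*p)\ge0,\qquad V=w_\tau*\|x\|^2-\|w_\tau*x\|^2.$$
Since $V$ is the variance of $x$ on a window of length $2\tau$, we have $0\le V\le4\tau^2\,w_\tau*\|u\|^2$. Differentiating $V$ and using (21) gives
$$e_\tau+w_\tau*q=-\tfrac12V'-w_\tau*Q'+\langle w_\tau*(x-y),\,w_\tau*u\rangle .$$

Take a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $I''$, supported in $I+[-2N,2N]$, and with $|\chi'|\le1/N$. Multiply by $\chi$, integrate, and move the derivatives of $V$ and $Q$ onto $\chi$. Since $w_\tau*\chi=1$ on $I$, the term containing $q$ contributes at least $c_0(\mathcal E-\mathcal H)$. Thus
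$$\int_{I''}e_\tau+\tfrac12c_0\mathcal E\le C_2\,\tau^2\mathcal E/N+C_2\,[\mathcal E\,G(\tau)]^{1/2},$$
where we may take $C_2\ge c_0$.

Put $\theta_0=[c_0/(4C_2)]^2$ and define $\tau_1$ by $G(\tau_1)=\theta_0\mathcal E$. Then
$$\int_{I''}e_\tau+\tfrac14c_0\mathcal E\le C_2\,\tau^2\mathcal E/N,\qquad\max\{1,\tau_1\}\le\tau\le N. \tag{23}$$
For $N_0$ large, it follows that $\tau_1\ge c\sqrt N\ge1$.

*Step 2. A lower bound for the square function.* Fix a smooth even probability density $\varphi$ supported in $[-1,1]$. Put $B=2/\sqrt{\theta_0}$ and $N'=N/W$, where the constant $W\ge1$ is chosen in Step 3.

The frequencies $|\nu|>B/\tau_1$ contribute at most $\theta_0\mathcal E/4$ to $G(\tau_1)$. Hence
$$\mathfrak m\{|\nu|\le B/\tau_1\}\ge3\theta_0\mathcal E/4.$$

To bound the lowest frequencies, take $\tau=N'/(2B)$. On $I''$ we have $\varphi_\tau*U=-\tau^{-1}(\varphi')_\tau*x$, which has norm at most $CR/\tau$. Outside $I''$, this convolution involves only values of $u$ on $I'\setminus I$. Since $\hat\varphi\ge1/2$ on $[-1,1]$,
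$$\mathfrak m\{|\nu|\le2B/N'\}\le4\mathcal H+CW^2R^2|I'|/N^2.$$
If the left side is at least $\theta_0\mathcal E/4$, then (22) follows. So we may assume that
$$\mathfrak m\{2B/N'<|\nu|\le B/\tau_1\}\ge\theta_0\mathcal E/2 .$$
In particular, $\tau_1<N'$. For $\nu$ in this set,
$$\int_{\tau_1}^{N'}(\tau\nu)^4|\hat\varphi(\tau\nu)|^2\,\frac{d\tau}{\tau}\ge\int_B^{2B}s^3|\hat\varphi(s)|^2\,ds>0,$$
where positivity holds because $\hat\varphi$ is analytic and not identically zero. Plancherel's theorem also gives, for every $f\in L^2$,
$$\int_0^\infty\|(\varphi^{(i)})_\tau*f\|_{L^2}^2\,\frac{d\tau}{\tau}\le C\|f\|_{L^2}^2,\qquad i=1,2,3 .$$

Write $\iint$ for integration over $I''\times[\tau_1,N']$ with respect to $dt\,d\tau/\tau$. Put
$$b_i=(\varphi^{(i)})_\tau*u\quad(i=1,2,3),\qquad \tilde b_i=-\tau^{-1}(\varphi^{(i+1)})_\tau*y\quad(i=1,2).$$
The preceding estimates give $\iint\|b_i\|^2\le C\mathcal E$ and $\iint\|b_2\|^2\ge c_1\mathcal E-C\mathcal H$ for some $c_1>0$. The term $C\mathcal H$ accounts for the points outside $I''$. Moreover,
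$$\tilde b_i-b_i=\tau^{-1}(\varphi^{(i+1)})_\tau*(x-y),$$
so $\iint\|\tilde b_i-b_i\|^2\le C\mathcal E/\tau_1^2\le C\mathcal E/N$. With $D=\|\tilde b_1\|^2+\|b_2\|^2+\|\tilde b_2\|^2+\|b_3\|^2$, we conclude that
$$\iint|\langle b_2,\tilde b_2\rangle|\ge c_1\mathcal E-C\mathcal H-C\mathcal E/\sqrt N,\qquad\iint D\le C_3\mathcal E. \tag{24}$$
The constants in (24) do not depend on $W$.

*Step 3. An upper bound.* Fix $\delta\in(0,1)$ with $\delta C_3\le c_1/4$. Choose $\kappa>0$ so small that $w\pm\kappa\varphi''$ and $w\pm\kappa\varphi'''$ are probability densities. Then
$$(\xi_1,\zeta_1)=\kappa(-\tau\tilde b_1,\,b_2),\qquad(\xi_2,\zeta_2)=\kappa(-\tau\tilde b_2,\,b_3)$$
are variations at $w_\tau*p$. At each point $(t,\tau)$, we distinguish three cases.

(a) If $\|\tilde b_2\|\le\delta\|b_3\|$, then $|\langle b_2,\tilde b_2\rangle|\le\delta D$.

(b) If $\|b_3\|\le\delta\|\tilde b_2\|$, then (18) with $p=p'$ gives $|\langle b_2,\tilde b_2\rangle|\le\delta D+Ce_\tau/\tau$.

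(c) Otherwise, we have a configuration of frequency $\omega\in[\delta/\tau,1/(\delta\tau)]$. Since $\tau\geq c\sqrt N$, we have $\omega\le\omega_0$ when $N_0$ is large. Also $\omega\ge\delta/N'$. So Theorem 5.1 applies, with $N'/\delta$ in place of $N$.

Let $\bar\psi(\tau)$ be $\tau/N'$ plus the sum of those $\psi_j$ for which $J_j$ meets $[\delta/\tau,1/(\delta\tau)]$. Then $\int_{\tau_1}^{N'}\bar\psi\,d\tau/\tau\le C$. In all three cases,
$$|\langle b_2,\tilde b_2\rangle|\le\delta D+C\bar\psi(\tau)\Big(\frac{N'e_\tau}{\tau^2}+\frac{R\,\|w_\tau*u\|}{N'}\Big).$$
Integrate, using (23) and $\int_{I''}\|w_\tau*u\|\le(|I'|\mathcal E)^{1/2}$. This gives
$$\iint|\langle b_2,\tilde b_2\rangle|\le\frac{c_1\mathcal E}4+\frac{C_4\mathcal E}W+\frac{C_4WR\,(|I'|\mathcal E)^{1/2}}N,$$
with $C_4$ independent of $W$. Choose $W\ge4C_4/c_1$, and then take $N_0$ large. Comparison with (24) yields
$$c_1\mathcal E/4\le C\mathcal H+CR\,(|I'|\mathcal E)^{1/2}/N.$$
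Young's inequality now gives (22). □

**Theorem 6.1.** Let $A$ be a semialgebraic maximal monotone operator on $R^n$ without zeros, and let $\alpha$ be as in Theorem 4.2. Every uniform sequence with a semialgebraic lift satisfies
$$\Big[\frac1k\sum_{j=k}^{2k-1}\|u^j\|^2\Big]^{1/2}\asymp k^{\alpha-1}\asymp m(\|x^k\|). \tag{25}$$
In particular, (4) holds for the PC method with direction (9b) whenever $X$ and $F$ are semialgebraic, $F$ is monotone and Lipschitz continuous on $X$, and (1) has no solution.

**Proof.** Let $T$ be large. By (3), (13), and $\|u^k\|\le\|x^{k+1}-x^k\|/c_0$, the functions $x,y,u$ are bounded on $[0,3T]$ by a number $R\le CT^\alpha$. Rearranging (22) gives a constant $\vartheta\in(0,1)$ such that
$$\int_I\|u\|^2\le\vartheta^3\int_{I'}\|u\|^2+R^2|I'|/N^2 .$$
Put
$$I_0=[T,2T],\qquad N_i=(1-\vartheta)\vartheta^iT/6,\qquad I_{i+1}=I_i+[-3N_i,3N_i].$$
All these intervals lie in $[T/2,5T/2]$. Iterate until the first index $l$ with $N_l<N_0$. Then $\vartheta^l\le C/T$, and so
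$$\int_T^{2T}\|u\|^2\le2\vartheta^{3l}R^2T+\frac{CR^2}{T}\sum_{i\ge0}\vartheta^i\le CT^{2\alpha-1}.$$

Uniformity gives $T_k\asymp k$ and $1+c\le T_{2k}/T_k\le C$. Covering $[T_k,T_{2k}]$ by a bounded number of intervals of the form $[T,2T]$ proves the upper bound. On the other hand, (3) gives
$$\sum_{j=k}^{2k-1}t_j\|u^j\|\ge\|x^{2k}-x^k\|\ge ck^\alpha,$$
and the Cauchy–Schwarz inequality proves the lower bound. The second relation in (25) follows from Theorem 4.2(iii), and (4) follows from Lemma 3.1(ii). □

**Remark 6.1.** For semialgebraic Lipschitz monotone data and direction (9b), the boundedness criterion of Ref. 1 becomes a trichotomy. Unless the method stops at a solution, $\log(1+\|x^k\|)/\log k$ converges. The limit is $0$ if (1) is solvable, a rational number in $(0,1)$ if it is weakly unsolvable, and $1$ if it is strongly unsolvable.

## 7. Applications and Examples

**Corollary 7.1.** Let $S$ be a semialgebraic averaged map of $R^n$ without fixed points. There are a rational $\alpha\in(0,1]$ and a vector $\bar x\ne0$ such that every orbit satisfies
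$$x^k/k^\alpha\to\bar x,\qquad\|x^{k+1}-x^k\|\asymp k^{\alpha-1}.$$

**Proof.** Apply Theorems 4.2 and 6.1 with $T_k=2\theta k$. The step lengths are nonincreasing because $S$ is nonexpansive, so (25) holds term by term. □

**Corollary 7.2.** Let $X$ and $F$ be semialgebraic, let $F$ be monotone and Lipschitz continuous on $X$, and suppose that (1) has no solution. Then every EG sequence satisfies
$$x^k/k^\alpha\to(\beta/\alpha)^\alpha\bar z,\qquad\operatorname{dist}(0,A(x^k))\asymp k^{\alpha-1}.$$

**Proof.** The limit is (3). Cai, Oikonomou, and Zheng (Ref. 17, Theorem 2) show that the tangent residual $\operatorname{dist}(0,A(x^k))$ is nonincreasing along EG for monotone Lipschitz problems with $\beta<1/L$. They assume that a solution exists. This is harmless here: a finite part of the run and its residuals are unchanged when $X$ is intersected with a large ball, and the truncated problem is solvable.

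By the proof of Lemma 3.1 and (13),
$$\operatorname{dist}(0,A(x^{k+1}))\le\|u^k\|+L\|x^{k+1}-y^k\|\le C\|u^k\|.$$
Together with (25), this gives the upper bound. The lower bound follows from $\operatorname{dist}(0,A(x^k))\ge m(\|x^k\|)$. □

The Douglas–Rachford method for minimizing $f+g$ is
$$y^k=\operatorname{prox}_f(x^k),\qquad w^k=\operatorname{prox}_g(2y^k-x^k),\qquad x^{k+1}=x^k+w^k-y^k.$$
It is an averaged iteration, and it is semialgebraic when $f$ and $g$ are. So Corollary 7.1 applies, for instance, to semidefinite programs without a KKT point. Under strong duality, Ryu, Liu, and Yin (Ref. 24) showed that the lower limit and the running mean of the objective values reach the optimal value. For semialgebraic data, the whole sequence does.

**Corollary 7.3.** Let $f$ and $g$ be proper, closed, convex and semialgebraic on $R^n$. Suppose that $\inf(f+g)$ and $\sup_\nu[-f^*(\nu)-g^*(-\nu)]$ have the same finite value $p^*$. Then $y^k-w^k\to0$ and $f(y^k)+g(w^k)\to p^*$.

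**Proof.** Put $u^k=y^k-w^k=x^k-x^{k+1}$. Given $\delta>0$, let $\bar y$ and $\nu$ be $\delta$-optimal for the primal and dual problems. Fenchel's inequality and the subgradient inequalities at $y^k$ and $w^k$ give
$$p^*-\delta+\langle\nu,u^k\rangle\le f(y^k)+g(w^k)\le p^*+\delta+\langle u^k,x^{k+1}-\bar y\rangle. \tag{26}$$
Comparing the two ends shows that
$$\|x^{k+1}-\bar y-\nu\|^2\le\|x^k-\bar y-\nu\|^2+4\delta.$$
Since $\delta$ is arbitrary, $\|x^k\|^2=o(k)$.

If there is no fixed point, Corollary 7.1 gives $\alpha<1/2$ and
$$\|u^k\|(1+\|x^{k+1}\|)=O(k^{2\alpha-1})\to0.$$
If there is a fixed point, the same limit holds because $x^k$ converges. Now let $k\to\infty$ and then $\delta\to0$ in (26). □

**Example 7.1.** Let $X=[0,\infty)$ and $F(x)=-(1+x)^{-q}$, with $q\ge0$ rational. Then $z(\lambda)\sim\lambda^{1/(1+q)}$. So every rational $\alpha\in(0,1]$ occurs.

**Example 7.2.** Without semialgebraicity, the growth law (3) can hold while the residual bound fails.

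Identify $R^2$ with the complex plane. Put
$$\phi(s)=\min\{(s-2)_+,1\},\qquad h(s)=3\min\{(s-1)_+,2\},$$
$$H_0(\xi)=i\phi(|\xi|)\xi+h(|\xi|)\xi/|\xi|,\qquad H_0(0)=0 .$$
This map is Lipschitz, vanishes on the unit disc, and satisfies $|H_0(\xi)-i\xi|\le9$. In the polar frame at radius $s$, the symmetric part of its Jacobian has diagonal entries $h'$ and $h/s$ and off-diagonal entry $s\phi'/2$. This matrix is positive semidefinite, so $H_0$ is monotone.

For $j\ge1$, put $\omega_j=2^{-6^j}$, $r_j=\omega_j^{1/4}$ and $s_j=\omega_jr_j$. Define
$$H(\xi)=\sum_{j\ge1}\omega_js_jH_0(\xi/s_j).$$
Then $H$ is monotone and Lipschitz, its only zero is $0$, and $H(\xi)=o(|\xi|)$ as $\xi\to0$. On $|\xi|\le2r_j$, the terms with index below $j$ vanish, and
$$H(\xi)=i\omega_j\xi+O(\omega_j^2r_j).$$

Take $X=[0,\infty)\times R^2$ and $F(x_1,\xi)=(-(1+x_1)^{-2},H(\xi))$. The Tikhonov path has $\xi=0$, so Theorem 4.1 gives (3) with $\alpha=1/3$.

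Run EG with $\beta L\le1/2$ and $\xi^0\ne0$. The $\xi$-component is the EG sequence for $H$, so it tends to zero. It never vanishes, and $|\xi^{k+1}|/|\xi^k|\to1$. In the annulus $r_j/2\le|\xi|\le r_j$, one step changes $|\xi|$ by $O(\omega_j^2r_j)$. For large $j$, the sequence therefore spends at least $c\omega_j^{-2}$ steps there, with residual at least $c\omega_j^{5/4}$. Hence the residual is at least $ck^{-5/8}$ for infinitely many $k$, whereas $k^{\alpha-1}=k^{-2/3}$.

## 8. Discussion

For a semialgebraic monotone problem without solutions, the leading term of the Tikhonov path determines the leading term of the iterates. The starting point, line search and relaxation factors affect that term only through $T_k$. For uniform sequences, the same exponent gives the exact order of the residual, and no point of the same norm does better by more than a constant factor.

The results have limits. They are asymptotic, and the constants depend on the problem and the run. They assume monotonicity, whereas the boundedness criterion of Ref. 1 needs only pseudomonotonicity. For the PC method, the residual estimate is a mean square estimate, and it requires direction (9b) and global Lipschitz continuity. We do not know whether it holds for every PC iterate, or whether a version in terms of $T_k$ holds under continuity alone.

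## References

1. SUN, D., *A Class of Iterative Methods for Solving Nonlinear Projection Equations*, Journal of Optimization Theory and Applications, Vol. 91, pp. 123–140, 1996.
2. KORPELEVICH, G. M., *The Extragradient Method for Finding Saddle Points and Other Problems*, Ekonomika i Matematicheskie Metody, Vol. 12, pp. 747–756, 1976.
3. HE, B., *A Class of Projection and Contraction Methods for Monotone Variational Inequalities*, Applied Mathematics and Optimization, Vol. 35, pp. 69–76, 1997.
4. SOLODOV, M. V., and TSENG, P., *Modified Projection-Type Methods for Monotone Variational Inequalities*, SIAM Journal on Control and Optimization, Vol. 34, pp. 1814–1830, 1996.
5. PAZY, A., *Asymptotic Behavior of Contractions in Hilbert Space*, Israel Journal of Mathematics, Vol. 9, pp. 235–240, 1971.
6. BAILLON, J. B., BRUCK, R. E., and REICH, S., *On the Asymptotic Behavior of Nonexpansive Mappings and Semigroups in Banach Spaces*, Houston Journal of Mathematics, Vol. 4, pp. 1–9, 1978.
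7. BANJAC, G., GOULART, P., STELLATO, B., and BOYD, S., *Infeasibility Detection in the Alternating Direction Method of Multipliers for Convex Optimization*, Journal of Optimization Theory and Applications, Vol. 183, pp. 490–519, 2019.
8. LIU, Y., RYU, E. K., and YIN, W., *A New Use of Douglas–Rachford Splitting for Identifying Infeasible, Unbounded, and Pathological Conic Programs*, Mathematical Programming, Vol. 177, pp. 225–253, 2019.
9. APPLEGATE, D., DÍAZ, M., LU, H., and LUBIN, M., *Infeasibility Detection with Primal-Dual Hybrid Gradient for Large-Scale Linear Programming*, SIAM Journal on Optimization, Vol. 34, pp. 459–484, 2024.
10. PARK, J., and RYU, E. K., *Accelerated Infeasibility Detection of Constrained Optimization and Fixed-Point Iterations*, International Conference on Machine Learning, 2023.
11. BAUSCHKE, H. H., DOUGLAS, G. R., and MOURSI, W. M., *On a Result of Pazy Concerning the Asymptotic Behaviour of Nonexpansive Mappings*, Journal of Fixed Point Theory and Applications, Vol. 18, pp. 297–307, 2016.
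12. RYU, E. K., *Cosmic Divergence, Weak Cosmic Convergence, and Fixed Points at Infinity*, Journal of Fixed Point Theory and Applications, Vol. 20, 2018.
13. JI, Z., DUDÍK, M., SCHAPIRE, R. E., and TELGARSKY, M., *Gradient Descent Follows the Regularization Path for General Losses*, Conference on Learning Theory, 2020.
14. GRANDJEAN, V., *On the Limit Set at Infinity of a Gradient Trajectory of a Semialgebraic Function*, Journal of Differential Equations, Vol. 233, pp. 22–41, 2007.
15. DO, T., JENTZEN, A., and KUCKUCK, B., *On the Gradient Conjecture at Infinity: Finite Spherical Length for Gradient Trajectories of Definable Potentials*, arXiv:2610.29211, 2026.
16. BORWEIN, J. M., LI, G., and TAM, M. K., *Convergence Rate Analysis for Averaged Fixed Point Iterations in the Presence of Hölder Regularity*, arXiv:1510.06823, 2015.
17. CAI, Y., OIKONOMOU, A., and ZHENG, W., *Tight Last-Iterate Convergence of the Extragradient and the Optimistic Gradient Descent-Ascent Algorithm for Constrained Monotone Variational Inequalities*, arXiv:2204.09228, 2022.
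18. ROCKAFELLAR, R. T., and WETS, R. J. B., *Variational Analysis*, Springer, Berlin, 1998.
19. VAN DEN DRIES, L., *Tame Topology and O-Minimal Structures*, Cambridge University Press, Cambridge, 1998.
20. LION, J. M., and ROLIN, J. P., *Théorème de Préparation pour les Fonctions Logarithmico-Exponentielles*, Annales de l'Institut Fourier, Vol. 47, pp. 859–884, 1997.
21. BURACHIK, R. S., SAGASTIZÁBAL, C. A., and SVAITER, B. F., *ε-Enlargements of Maximal Monotone Operators: Theory and Applications*, Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, pp. 25–43, 1999.
22. SOLODOV, M. V., and SVAITER, B. F., *A Hybrid Approximate Extragradient-Proximal Point Algorithm Using the Enlargement of a Maximal Monotone Operator*, Set-Valued Analysis, Vol. 7, pp. 323–345, 1999.
23. WIDMAN, K. O., *Hölder Continuity of Solutions of Elliptic Systems*, Manuscripta Mathematica, Vol. 5, pp. 299–308, 1971.
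24. RYU, E. K., LIU, Y., and YIN, W., *Douglas–Rachford Splitting and ADMM for Pathological Convex Optimization*, Computational Optimization and Applications, Vol. 74, pp. 747–778, 2019.
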